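# Determining a generic meshed PQ network, up to leaf reflections, from exact data at its reference node

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider AC power networks with an arbitrary connected topology, constant-power injections and no shunt elements, and ask what is determined by the relation between voltage and power at the reference node alone. We prove that two networks with generic (algebraically independent) data have the same relation if and only if they have the same graph and impedances, and their injections differ by explicit reflections at leaves not adjacent to the reference node. Suppose that a generic network has $n$ non-reference nodes and $m$ lines. Then $2(n+m)+1$ exact measurements at generic voltages identify it, in the same sense, among all networks for which $n+m$ is no larger, and no exact equivalent has fewer lines. These results concern exact data, and we also show that the problem can be exponentially ill-conditioned.

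## 1 Introduction

Seen from its substation, a power network is a relation between the applied voltage and the power exchanged. Two long-standing problems depend on how much this relation says about the network behind it. In *network reduction* one looks for a smaller network with the same external behavior [5, 15]. In *network identification* one tries to recover the lines and their impedances with as few meters as possible.

For radial networks, Beck, Beck, Levron, Shtof and Tetruashvili [1] made this relation the basis of a global optimization method. Their tree reduction repeatedly replaces a subtree by its *voltage transfer function*, until a single node remains. The procedure appears to discard almost everything about the network, and it is natural to ask how much is really lost.

For linear circuits the answer is classical: a network of impedances, seen from one port, is a single impedance. Existing identification results accordingly require many meters. The admittance matrix can be recovered from phasor measurements at all nodes [13, 16]. If some nodes are hidden and carry no injection, its Kron reduction can be recovered, but hidden nodes of degree less than three cannot [16]. For radial networks with linearized equations, it is enough to meter or probe all the leaves, again apart from hidden nodes of degree two [2, 12].

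In this paper we show that the exact equations with constant-power injections behave very differently. For generic data, the voltage transfer function at the reference node determines the number of nodes, the graph and every impedance. It also determines the injections, up to one binary choice at each leaf not adjacent to the reference node. The graph may contain any number of cycles, and no other node is measured or controlled. To the best of our knowledge, no earlier result identifies a meshed power network from steady-state data at one node. Ours is a uniqueness theorem, and we do not claim an efficient or noise-tolerant reconstruction method.

Our approach bears some similarity to Fefferman's reconstruction of a generic neural network from the analytic continuation of its output [7]. That nonlinearity can help in an inverse problem is also known for wave equations [8], and obstructions to exact reduction are known for three-terminal networks of power-law resistors [17]. From the power flow literature we borrow the complexified equations [4], the short-circuit solutions at zero load [10], and the logarithmic energy function of networks with a uniform R/X ratio [6]. The count of measurements follows the ideas of [11, 14].

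The main difficulty is that a meshed network cannot be dismantled one line at a time. We proceed in three steps instead. First, the asymptotes of the transfer function determine the field generated by the admittances. Second, this allows us to deform two equivalent networks together, until the equations acquire an energy function. Third, residues in the deformed problem show that the voltages of one network are monomials in those of the other, and this forces the graphs to coincide.

### 1.1 Paper layout

Section 2 describes the model, and Sect. 3 defines the inverse problem. In Sect. 4 we state the uniqueness theorem and its consequences for measurement and reduction. Section 5 contains the proofs, and Sect. 6 exhibits two limits of the results.

### 1.2 Mathematical notation

We write $a^*$ for the entrywise complex conjugate, $\mathbf e$ for a vector of ones, and $\langle a,b\rangle=\sum_j a_jb_j$. The norm $\|\cdot\|$ is the maximum norm, or the matrix norm it induces. Logarithms and quotients of vectors are taken entrywise.

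A list of numbers is *generic* if its entries are algebraically independent over $\mathbb Q$. Almost every list is generic. A rational identity over $\mathbb Q$ that holds at one generic point holds identically. We also use two standard facts.

- **(F1)** An isomorphism between finitely generated subfields of $\mathbb C$ extends to an automorphism of $\mathbb C$. If a number has a bounded orbit under the automorphisms fixing a countable field, then it is algebraic over that field.
- **(F2)** A solution of a square polynomial system at which the Jacobian is nonsingular is algebraic over the field of coefficients.

## 2 Power system modeling

We use the balanced per-unit model of [1], without shunt elements or off-nominal transformers. The topology is a connected simple graph $G$ with $m$ edges and with nodes $0,1,\dots,n$, where $n\ge1$. Node $0$ is the *reference node*. Each edge $e$ has an impedance $z_e$ with $\operatorname{re}(z_e)>0$, and an admittance $y_e=1/z_e$.

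The admittance matrix $Y$ has $Y_{jk}=-y_e$ for $e=\{j,k\}$, zeros in all other off-diagonal positions, and zero row sums. Deleting row and column $0$ gives a matrix $Y_{\rm red}$ whose real part is positive definite. We put $Z=Y_{\rm red}^{-1}$. The voltages $v_k$ and injected powers $s_k$ satisfy the power flow equations

$$s_k=v_k\,(Yv)_k^*,\qquad k=0,\dots,n. \tag{1}$$

## 3 Terminology and problem statement

### 3.1 PQ networks

**Definition 1** (*PQ network*) A **PQ network** is a triple $P=(G,y,s)$, where $s\in\mathbb C^n$ prescribes the injections at nodes $1,\dots,n$. It is **generic** if the real and imaginary parts of $y$ and $s$ form a generic list, or equivalently if $(y,y^*,s,s^*)$ is generic.

On every graph, almost every PQ network is generic. Genericity does exclude exact coincidences, such as a node with zero injection or two lines with the same R/X ratio.

**Definition 2** (*terminal pairs*) A pair $(\nu,\sigma)$ with $\nu>0$ and $\sigma\in\mathbb C$ is a **terminal pair** of $P$ if (1) has a solution with $v_0=\nu$ and $s_0=-\sigma$. The set of terminal pairs is denoted by $\mathcal T(P)$.

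Thus $\sigma$ is the power that the network delivers to the reference node. Operating limits select a subset of $\mathcal T(P)$. For a radial network satisfying the invertibility assumption of [1], this subset is the graph of the sum of the voltage transfer functions of the root's children.

### 3.2 The inverse problem

We are given some terminal pairs of an unknown PQ network, and wish to determine $G$, $y$ and $s$. The injections stay fixed while $\nu$ varies. The pairs may come from an arbitrarily short voltage interval and from any solutions of (1). The numbering of the nodes $1,\dots,n$ clearly cannot be recovered.

## 4 The uniqueness theorem

### 4.1 Leaf reflections

A *leaf* is a node $k\neq0$ of degree one.

**Definition 3** (*leaf reflection*) Let $k$ be a leaf, joined to the node $j$ by the edge $e$. The **reflection at $k$** replaces $s_k$ by

$$s_k'=\frac{z_e}{z_e^*}\,s_k^*$$

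and, if $j\ne0$, replaces $s_j$ by $s_j+s_k-s_k'$.

Reflections are commuting involutions, and they preserve genericity. Physically, a reflection reverses the voltage angle across $e$.

### 4.2 The main theorem

The next theorem describes all the information that is lost when a generic network is reduced to its reference node.

**Theorem 1** (the uniqueness theorem) *Let $P$ and $P'$ be generic PQ networks, with arbitrary connected graphs of possibly different sizes. The following are equivalent.*

1. *$P$ and $P'$ have infinitely many terminal pairs in common.*
2. *$\mathcal T(P)=\mathcal T(P')$.*
3. *After a renumbering of the non-reference nodes, $P$ and $P'$ have the same graph and impedances, and $s'$ is obtained from $s$ by reflections at a set of leaves not adjacent to the reference node.*

In particular, a generic network without leaves is completely determined among generic networks.

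#### 4.2.1 Example

Consider the path $0,1,2$ with $z_{12}=0.02+0.01i$ and any $z_{01}$. The reflection at node $2$ exchanges the injection vectors

$$(-0.2-0.1i,\ -0.4-0.3i)\qquad\text{and}\qquad(-0.12-0.26i,\ -0.48-0.14i).$$

Both describe ordinary loads, so knowing the signs of the injections does not remove the ambiguity.

### 4.3 Measurements and exact equivalents

In the second theorem the competing network need not be generic.

**Theorem 2** *Let $P$ be a generic PQ network with $n$ non-reference nodes and $m$ edges, and put $d=2(n+m)$. Let $P'$ be any PQ network, with $n'$ non-reference nodes and $m'$ edges.*

*(a) If $P$ and $P'$ have infinitely many terminal pairs in common, then $m'\ge m$.*

*(b) Let $(\nu_j,\sigma_j)$, $j=1,\dots,d+1$, be terminal pairs of $P$ such that $(y,y^*,s,s^*,\nu_1,\dots,\nu_{d+1})$ is generic. If they are also terminal pairs of $P'$, and $n'+m'\le n+m$, then $P'$ is related to $P$ as in item 3 of Theorem 1.*

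The condition on the $\nu_j$ holds for almost every choice of the voltages. If $P$ is radial, part (b) uses $4n+1$ measurements and applies to every $P'$, radial or meshed, with at most $n$ lines.

## 5 Proofs of the theorems

### 5.1 The algebraic form of the equations

We regard conjugates as independent quantities. The parameters are $\theta=(y,\tilde y,\xi)$, where $\xi=(s,\tilde s)\in\mathbb C^{2n}$. The matrices $\tilde Y,\tilde Z$ are built from $\tilde y$. The unknowns are $u,\tilde u\in\mathbb C^{n+1}$ with $u_0=\tilde u_0=1$, and $x=(u_1,\dots,u_n,\tilde u_1,\dots,\tilde u_n)$. The equations are

$$u_k(\tilde Y\tilde u)_k=s_k,\qquad \tilde u_k(Yu)_k=\tilde s_k,\qquad k=1,\dots,n. \tag{2}$$

We study the two functions

$$W=\tilde u^TYu=(Yu)_0+\sum_k\tilde s_k,\qquad \tilde W=u^T\tilde Y\tilde u .$$

Exchanging the symbols with and without a tilde turns any statement about $W$ into one about $\tilde W$.

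A PQ network corresponds to $\theta=(y,y^*,s,s^*)$. Given a terminal pair, put $\lambda=\nu^{-2}$, $u=v/\nu$ and $\tilde u=u^*$. This solves (2) with parameters $(y,y^*,\lambda\xi)$, and

$$-\lambda\sigma^*=(Yu)_0=W-\lambda\sum_k s_k^*. \tag{3}$$

Whenever $Z$ and $\tilde Z$ exist, the inverse function theorem gives a unique solution of (2) near $\mathbf e$ for small $\xi$. We call it the *principal solution*. It satisfies

$$x(\xi)=\mathbf e+(Z\tilde s,\tilde Zs)+O(\|\xi\|^2),\qquad W(x(\xi))=\sum_{r\ge2}W_r(y,\tilde y,\xi). \tag{4}$$

Here $W_r$ is a homogeneous polynomial of degree $r$ in $\xi$. Its coefficients are polynomials over $\mathbb Q$ in $y,\tilde y,Z,\tilde Z$. We write $W_\theta(\lambda)=\sum_rW_r(\theta)\lambda^r$, and define $\tilde W_r$ and $\tilde W_\theta$ likewise. For a PQ network and small $\lambda>0$, uniqueness gives $\tilde u=u^*$. Hence $\mathcal T(P)$ is infinite, and item 2 of Theorem 1 implies item 1.

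Now let $k$ be a leaf, joined to $j$ by the edge $e$. Replace $(u_k,\tilde u_k)$ by $(u_j\tilde u_k/\tilde u_j,\ \tilde u_ju_k/u_j)$. This fixes $u_k\tilde u_k$ and exchanges $u_k\tilde u_j$ with $u_j\tilde u_k$, so it fixes $(u_k-u_j)(\tilde u_k-\tilde u_j)$. Therefore $W$ and $\tilde W$ do not change, and neither do $s_j+s_k$ and $\tilde s_j+\tilde s_k$ if $j\neq0$, while

$$(s_k,\tilde s_k)\ \mapsto\ \Big(\frac{\tilde y_e}{y_e}\,\tilde s_k,\ \frac{y_e}{\tilde y_e}\,s_k\Big).$$

This extends Definition 3. We denote by $R_A(y,\tilde y)$ the linear map on $\xi$ given by the reflections at a set $A$ of leaves. It preserves every $W_r$ and $\tilde W_r$.

In a generic PQ network the substitution applies to every solution, since $s_j\ne0$ implies $u_j\neq0$. It preserves the relation $\tilde u=u^*$, and for $j\ne0$ it preserves $\sum_ks_k$. By (3), item 3 of Theorem 1 implies item 2. It remains to show that item 1 implies item 3.

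### 5.2 The terminal curve and its asymptotes

Let $c_1,\dots,c_{2n}$ be the linear forms $u_k$ and $(Yu)_k$, $k=1,\dots,n$. Let $M(y)$ be their $2n\times(n+1)$ coefficient matrix. A set $J$ of $n$ indices is a *basis* if the system

$$u_0=1,\qquad c_j(u)=0\quad(j\in J)$$

is nonsingular. We denote its solution by $u^J(y)$ and put $\mu_J(y)=(Yu^J(y))_0$. Let $\Lambda(y)\subset\mathbb Q(y)$ be the finite set of these values. Each $\mu_J$ is homogeneous of degree one in $y$.

**Lemma 1** *Let $K\subset\mathbb C^m$ be a compact set on which each minor of $M$ vanishes everywhere or nowhere. There is a constant $C$ such that, for all $y,\tilde y\in K$, all $\xi$ and every solution of (2), some basis $J$ satisfies*

$$|W-\mu_J(y)|\le C\|\xi\|,\qquad |u^J_k(y)|\le C|\tilde u_k|\quad(k=1,\dots,n).$$

*Proof* Let $\tilde c_l$ be the forms built from $\tilde y$, viewed as affine functions on $\{u_0=1\}$. Order them by increasing $|\tilde c_l(\tilde u)|$. Select each one whose linear part is independent of those already selected. This gives a basis $J$. For $l\notin J$ we have the identity

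$$\tilde c_l=\tilde c_l(u^J(\tilde y))+\sum_{j\in J,\ j\text{ precedes }l}\alpha_{lj}\,\tilde c_j .$$

The $\alpha_{lj}$ are ratios of minors, so they are bounded on $K$. Evaluating at $\tilde u$ gives $|\tilde c_l(u^J(\tilde y))|\le C_1|\tilde c_l(\tilde u)|$.

The number $c_l(u^J(y))$ is also a ratio of minors. On $K$ it is therefore either zero, or bounded away from both zero and infinity. It follows that

$$|c_l(u^J(y))|\le C_2|\tilde c_l(\tilde u)|\qquad\text{for all } l. \tag{5}$$

This includes the second assertion. Since $Y$ is symmetric, $(u^J)^TYu=u^TYu^J$ for $u^J=u^J(y)$. This can be written as

$$(Yu)_0-\mu_J(y)=\sum_{k=1}^n\big[u_k(Yu^J)_k-u^J_k(Yu)_k\big].$$

By (5) and (2), the $k$th term has modulus at most $C_2(|s_k|+|\tilde s_k|)$. ∎

Regard $y,\tilde y,x$ as indeterminates and define $\xi$ by (2). By (4), the entries of $(y,\tilde y,\xi)$ are algebraically independent, so $\mathbb Q(y,\tilde y,x)$ is a finite extension of $\mathbb Q(y,\tilde y,\xi)$. Let $\chi(X;y,\tilde y,\xi)$ be the monic minimal polynomial of $W$ over the smaller field, and let $h$ be its degree. We write

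$$\chi_\theta(X,\lambda)=\chi(X;y,\tilde y,\lambda\xi).$$

Let $U$ be the open set of those $y$ at which a minor of $M$ vanishes only if it vanishes identically. It contains every generic $y$.

**Lemma 2**

*(a) $\chi$ is a polynomial of total degree $h$ in $(X,\xi)$, whose coefficients have no poles on $U\times U$. For $y,\tilde y\in U$, the value of $W$ at any solution of (2) is a root, and every root is within $C\|\xi\|$ of $\Lambda(y)$, with $C$ independent of $\xi$.*

*(b) At generic parameters in any algebraically closed extension of $\mathbb Q$, the roots of $\chi$ are distinct, and they are exactly the values of $W$ at the solutions of (2).*

*(c) For generic $\theta$, $\chi_\theta$ is the minimal polynomial of $W_\theta$ over $\mathbb C(\lambda)$.*

*(d) For generic $\theta$, the roots of $\chi_\theta(X,0)$ lie in $\Lambda(y)$ and generate the field $\mathbb Q(y)$. Zero is a simple root.*

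*Proof* (a), (b) Generic parameters define an embedding of $\mathbb Q(y,\tilde y,\xi)$. The image of $\chi$ has distinct roots. For each root, the embedding extends to $\mathbb Q(y,\tilde y,x)$ so that $W$ is sent to that root. Thus every root is a value of $W$.

By Lemma 1, the bound on the roots holds at generic points, locally uniformly on $U\times U$. Generic points are dense, so the coefficients of $\chi$ are locally bounded on $U\times U\times\mathbb C^{2n}$. Their reduced denominators then have no zeros there, and hence do not depend on $\xi$. The bound extends to all points by continuity. The roots are $O(1+\|\xi\|)$, which gives the total degree. Finally, $\chi(W;y,\tilde y,\xi)=0$ is now a polynomial identity in $x$, so every value of $W$ is a root.

(c) The entries of $(y,\tilde y,\lambda\xi,\lambda)$ are algebraically independent and generate $\mathbb Q(\theta,\lambda)$. Hence $\chi_\theta$ is irreducible over this field. It annihilates $W_\theta$, whose coefficients lie in $\mathbb Q(\theta)$. Suppose that a nonzero polynomial in $\mathbb C[X,\lambda]$ of smaller degree in $X$ annihilated $W_\theta$. Applying a suitable $\mathbb Q(\theta)$-linear map $\mathbb C\to\mathbb Q(\theta)$ to its coefficients would give such a polynomial over $\mathbb Q(\theta)$, which is impossible.

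(d) The roots lie in $\Lambda(y)$ by (a). If $Z_{jk}\ne0$, then

$$u_l=1-Z_{lk}/Z_{jk},\qquad \tilde u_l=1-\tilde Z_{lj}/\tilde Z_{kj}\qquad(l=1,\dots,n)$$

solves (2) with $\xi=0$, and there $W=1/Z_{jk}$. So the field generated by the roots contains the entries of $Z$, and hence $y$.

Next we show that $\mu_J(y)=0$ only if $u^J=\mathbf e$. A basis imposes $u_k=0$ for $k\in A$ and $(Yu)_k=0$ for $k\notin B\cup\{0\}$, where $A,B\subseteq\{1,\dots,n\}$ and $|A|=|B|$. If $A=\emptyset$, then $u^J=\mathbf e$. Otherwise the Schur complement formula gives

$$\mu_J=D(B,A)\big/D(B\cup\{0\},A\cup\{0\}),$$

where $D(B,A)$ is the minor of $Y$ with the rows $B$ and the columns $A$ deleted.

By the all minors matrix tree theorem [3], $D(B,A)=\sum_F\pm\prod_{e\in F}y_e$. The sum is over the spanning forests $F$ in which every tree contains exactly one node of $A$ and exactly one node of $B$. The denominator is nonzero, so there is such a forest for $B\cup\{0\}$ and $A\cup\{0\}$. Join its tree containing $0$ to another tree by an edge of $G$. The result is a forest for $B$ and $A$. Different forests give different monomials, so $\mu_J(y)\neq0$.

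Now let $\xi\to0$ through values for which $(y,\tilde y,\xi)$ is generic, and consider solutions with $W\to0$. Eventually the basis in Lemma 1 has $\mu_J=0$, and so $|\tilde u_k|\ge1/C$ for all $k$. By (2), first $u\to\mathbf e$ and then $\tilde u\to\mathbf e$. These solutions are therefore principal. By (b), exactly one root tends to zero. ∎

For a generic network $P$, define its *terminal curve* $\Gamma\subset\mathbb C^2$ by

$$\chi_\theta\Big(a+\lambda\sum_ks_k^*,\ \lambda\Big)=0. \tag{6}$$

This polynomial in $(a,\lambda)$ is monic in $a$, and it is irreducible by Lemma 2(c). By (3), each terminal pair gives a point $(-\sigma^*\nu^{-2},\nu^{-2})$ of $\Gamma$.

Assume item 1 of Theorem 1. Then $\Gamma=\Gamma'$, so the two polynomials (6) are equal. By Lemma 2(d), the only power series root of (6) that vanishes at $\lambda=0$ is $W_\theta-\lambda\sum_ks_k^*$. Using $W_\theta=O(\lambda^2)$, and then conjugating, we obtain

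$$\sum_ks_k=\sum_ks_k',\qquad W_\theta=W_{\theta'},\qquad \tilde W_\theta=\tilde W_{\theta'},\qquad \chi_\theta=\chi'_{\theta'}. \tag{7}$$

### 5.3 The diagonal case

Suppose that $\tilde y=y$ and that $Z$ exists. Differentiating $W=\tilde u^TYu$ and using (2) gives

$$dW=\sum_{j=1}^{2n}\xi_j\,\frac{dx_j}{x_j}.$$

Put $\Phi(\xi)=\langle\xi,\log x(\xi)\rangle-W(x(\xi))$. Then $\nabla\Phi=\log x$, and so $W=\langle\xi,\nabla\Phi\rangle-\Phi$. Thus

$$\nabla\Phi=\log x,\qquad \Phi=\sum_{r\ge2}\frac{W_r}{r-1}. \tag{8}$$

For fixed $\xi$, the series $x_j(\lambda\xi)$ are algebraic over $\mathbb C(\lambda)$ by (F2). Take the compact Riemann surface of any finite extension of $\mathbb C(\lambda)$ that contains them. For a point $\zeta$ of this surface, let $o_\zeta\in\mathbb Z^{2n}$ be the vector of the orders of $x_1,\dots,x_{2n}$ at $\zeta$. On the surface we have

$$\frac{dW}{\lambda}=\sum_j\xi_j\frac{dx_j}{x_j},\qquad \operatorname{res}_\zeta\frac{dW}{\lambda}=\langle\xi,o_\zeta\rangle . \tag{9}$$

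**Lemma 3** *Let $(y,\xi)$ be generic.*

*(a) The vectors $o_\zeta$ span $\mathbb Q^{2n}$.*

*(b) The vectors $\nabla_\xi W_r(y,y,\xi)$, $r\ge2$, span $\mathbb C^{2n}$.*

*(c) If $\eta\in\mathbb C^{2n}$ and $\chi(X;y,y,\lambda\eta)$ does not depend on $\lambda$, then $\eta=0$.*

*Proof* (a) Suppose that $c\in\mathbb Z^{2n}$ is orthogonal to every $o_\zeta$. Then $\prod_jx_j^{c_j}$ has no zeros or poles, so it is constant. By (4), $\langle c,(Z\tilde s,Zs)\rangle=0$. Since $Z$ is invertible and the entries of $\xi$ are linearly independent over $\mathbb Q(y)$, we get $c=0$.

(b) If $\langle c,\nabla_\xi W_r\rangle=0$ for all $r$, then $\langle c,\log x(\lambda\xi)\rangle=0$ by (8). Differentiating and taking residues gives $\langle c,o_\zeta\rangle=0$ for all $\zeta$. Hence $c=0$.

(c) Fix $\zeta$ with $o_\zeta\ne0$. By genericity $\langle\xi,o_\zeta\rangle\neq0$. Since $dW$ has no residues, (9) forces $\lambda(\zeta)\in\{0,\infty\}$. Put $\ell(\xi)=\langle\xi,o_\zeta\rangle/\operatorname{ord}_\zeta\lambda$. We define a number $\mu\in\mathbb Q(y)$ and an integer $g\ge1$ in each case.

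- If $\lambda(\zeta)=0$, then $W$ is holomorphic at $\zeta$ by (9). Let $\mu=W(\zeta)$. This is a root of $\chi(X;y,y,0)$, so it lies in $\Lambda(y)$. Let $g$ be its multiplicity. For small injections, Lemma 2(a) places $g$ roots within $C\|\xi\|$ of $\mu$. Hence $\chi(\mu+X;y,y,\xi)$ has no terms of degree less than $g$ in $(X,\xi)$.
- If $\lambda(\zeta)=\infty$, let $\mu=0$ and $g=h$. The same polynomial then has no terms of degree greater than $g$.

In either case, let $H(X,\xi)$ be its homogeneous part of degree $g$. The coefficients of $H$ lie in $\mathbb Q(y)$, and $H(X,0)=\gamma X^g$ with $\gamma\ne0$.

By (9), $(W-\mu)/\lambda\to\ell(\xi)$ at $\zeta$. Divide $\chi(W;y,y,\lambda\xi)=0$ by $\lambda^g$ and pass to the limit. This gives $H(\ell(\xi),\xi)=0$, which by genericity is an identity in $\xi$.

The hypothesis on $\eta$ implies $H(X,\eta)=\gamma X^g$. Therefore $\ell(\eta)=0$. So $\eta$ is orthogonal to every $o_\zeta$, and (a) gives $\eta=0$. ∎

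### 5.4 Recovering the graph and the impedances

We return to generic networks $P$ and $P'$ that satisfy (7).

**Deformation to the diagonal.** By Lemma 2(d), $\mathbb Q(y)=\mathbb Q(y')$. Hence $y'=\rho(y)$ for a rational map $\rho$ over $\mathbb Q$, and $y'^*=\rho(y^*)$.

Choose a sequence $\tilde y_q\to y$ such that each $(y,\tilde y_q,\xi)$ is generic. By (F1), some automorphism $\tau_q$ of $\mathbb C$ fixes $y$ and $\xi$ and sends $y^*$ to $\tilde y_q$. It sends $\theta'$ to $(y',\rho(\tilde y_q),\xi_q)$, where $\xi_q=\tau_q(\xi')$. Applying $\tau_q$ to the coefficients in (7) gives

$$W_r(y,\tilde y_q,\xi)=W'_r(y',\rho(\tilde y_q),\xi_q)\qquad\text{for all } r, \tag{10}$$

the same identities for $\tilde W_r$, and

$$\chi(X;y,\tilde y_q,\lambda\xi)=\chi'(X;y',\rho(\tilde y_q),\lambda\xi_q). \tag{11}$$

The sequence $\xi_q$ is bounded. Otherwise, pass to a subsequence with $\|\xi_q\|\to\infty$ and $\xi_q/\|\xi_q\|\to\eta\ne0$. Replace $\lambda$ by $\lambda/\|\xi_q\|$ in (11). By Lemma 2(a) we may take the limit, and we get

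$$\chi(X;y,y,0)=\chi'(X;y',y',\lambda\eta).$$

This contradicts Lemma 3(c) for $G'$. So we may assume that $\xi_q\to\xi_\infty$. By (10), the diagonal parameters $(y,y,\xi)$ and $(y',y',\xi_\infty)$ give the same series $W$.

**A rational linear map.** Take one Riemann surface on which both principal solutions are meromorphic. By (9),

$$\langle\xi,o_\zeta\rangle=\langle\xi_\infty,o'_\zeta\rangle\qquad\text{for all }\zeta.$$

By Lemma 3(a), $\xi=L\xi_\infty$ for a matrix $L\in\mathbb Q^{2n\times2n'}$. The entries of $\xi$ are linearly independent over $\mathbb Q$, so $L$ has rank $2n$ and $n\le n'$. Exchanging the two networks gives $n=n'$. Hence $L$ is invertible and $(y,\xi_\infty)$ is generic. It follows that

$$W_r(y,y,L\eta)=W_r'(y',y',\eta)\qquad\text{for all } r\text{ and all }\eta\in\mathbb C^{2n}. \tag{12}$$

**Comparing monomials.** By (8) and (12), $\Phi'(\eta)=\Phi(L\eta)$, and so

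$$\log x'(\eta)=L^T\log x(L\eta).$$

The vector $t=\log x(L\eta)$ ranges over a neighborhood of $0$ in $\mathbb C^{2n}$. For $0\le j,k\le n$, define $b_{jk}\in\mathbb Z^{2n}$ by $u_j\tilde u_k=\exp\langle b_{jk},t\rangle$. These vectors are distinct, and $b_{00}=0$. Equality of the two functions $W$ now reads

$$\sum_{j,k}Y_{jk}\exp\langle b_{jk},t\rangle=\sum_{j,k}Y'_{jk}\exp\langle Lb_{jk},t\rangle .$$

Distinct exponentials are linearly independent. Hence there is a value-preserving bijection between the nonzero entries of $Y$ and those of $Y'$, and it matches $Y_{00}$ with $Y'_{00}$.

Diagonal entries have positive real part, and the other nonzero entries have negative real part. So the two networks have the same set of edge admittances. Moreover, some permutation $\pi$ with $\pi(0)=0$ satisfies $Y_{kk}=Y'_{\pi(k)\pi(k)}$ for all $k$. The admittances are linearly independent over $\mathbb Q$, so the sum $Y_{kk}$ determines which of them are incident to $k$. Thus $\pi$ is a graph isomorphism that preserves the admittances.

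From now on we renumber the nodes so that $G'=G$ and $y'=y$. Then $\rho$ is the identity, and (12) holds identically in $y$.

### 5.5 Recovering the injections

We first treat trees, and then reduce the general case to spanning trees.

**Lemma 4** *Let $G$ be a tree. Let $\theta=(y,\tilde y,\xi)$ and $\theta'=(y,\tilde y,\xi')$ each be generic, with $W_\theta=W_{\theta'}$ and $\tilde W_\theta=\tilde W_{\theta'}$. Then $\xi'=R_A(y,\tilde y)\xi$ for a set $A$ of leaves.*

*Proof* We use induction on $n$.

**A single edge.** With $z=1/y$ and $\tilde z=1/\tilde y$, equation (2) gives

$$W_\theta=\tilde z s\tilde s\,\lambda^2\big(1-(z\tilde s+\tilde zs)\lambda+O(\lambda^2)\big).$$

So the sum and the product of $z\tilde s$ and $\tilde zs$ are determined. Exchanging these two numbers is the reflection.

**Node 0 has several neighbors.** The system (2) splits into independent systems, one for each branch $b$ at node $0$, and $W$ is the sum of their contributions. Let $W^b$ be the principal series of branch $b$. Let $\mathcal R_b$ be the set of roots of its polynomial $\chi_\theta$ in the field of Puiseux series in $\lambda$. By Lemma 2(b), the roots for the whole tree form the set $\sum_b\mathcal R_b$.

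The constant term of an element of $\mathcal R_b$ is homogeneous of degree one in the admittances $y_b$ of that branch. Hence the constant term of a sum lies in $\mathbb Q(y_b)$ only if the terms from all the other branches have constant term zero. By Lemma 2(d), those terms are then the principal series. So the roots with constant term in $\mathbb Q(y_b)$ form the set $\mathcal R_b+(W_\theta-W^b)$.

By Lemma 2(c), this set is the same for $\theta'$. Taking its mean gives

$$W^b-W'^b=\operatorname{mean}(\mathcal R_b)-\operatorname{mean}(\mathcal R'_b).$$

The right side is a polynomial of degree at most one in $\lambda$, by Lemma 2(a). The left side is $O(\lambda^2)$. Both therefore vanish. The same argument applies to $\tilde W$, and we use the induction hypothesis on each branch.

**Node 0 has one neighbor, say node 1, and $n\ge2$.** Put $z=1/y_{01}$, $\tilde z=1/\tilde y_{01}$ and $w=1/\lambda$. Let $\theta_1$ be the parameters of $G-0$ with reference node $1$. Along the principal solution, put $w_1=wu_1\tilde u_1$ and

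$$S=\sum_{k=1}^ns_k-w\,\tilde W_\theta(1/w),\qquad S_1=\sum_{k=1}^ns_k-w_1\tilde W_{\theta_1}(1/w_1).$$

Define $\tilde S$ and $\tilde S_1$ symmetrically. These are the power flows at the two ends of the edge $\{0,1\}$. Indeed, $S=w(\tilde u_1-1)/\tilde z$ and $\tilde S=w(u_1-1)/z$, and the balance at node $1$ gives $S_1=u_1S$ and $\tilde S_1=\tilde u_1\tilde S$. Consequently

$$w_1=\frac{(w+z\tilde S)(w+\tilde zS)}{w},\qquad S_1=\frac{S(w+z\tilde S)}{w},\qquad \tilde S_1=\frac{\tilde S(w+\tilde zS)}{w}. \tag{13}$$

The inverse formulas are the reduction step of [1]:

$$w=\frac{(w_1-z\tilde S_1)(w_1-\tilde zS_1)}{w_1},\qquad S=\frac{S_1(w_1-z\tilde S_1)}{w_1},\qquad \tilde S=\frac{\tilde S_1(w_1-\tilde zS_1)}{w_1}. \tag{14}$$

By hypothesis, $S'=S-\beta$ and $\tilde S'=\tilde S-\tilde\beta$, where $\beta=\sum_k(s_k-s_k')$ and $\tilde\beta=\sum_k(\tilde s_k-\tilde s'_k)$. We claim that $\tilde\beta=0$.

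Let $\Bbbk$ be the algebraic closure of the field generated by the entries of $\theta$ other than $y_{01}$ and $\tilde y_{01}$. Apply Lemma 2 to $G-0$. It shows that $S_1$ and $\tilde S_1$ satisfy monic equations over $\Bbbk[w_1]$. The equation $f(w_1,S_1)=0$ for $S_1$ defines an irreducible plane curve. Its degree is at least two, since by Lemma 2(d) there is both a zero and a nonzero root at $\lambda=0$. Also $f(0,0)\ne0$, because the generic number $s_1$ enters $f$ only as a shift of $S_1$.

The line $w_1=\tilde zS_1$ passes through the origin and has a slope transcendental over $\Bbbk$. It therefore meets the curve transversally, in at least two finite points with different values of $S_1$. Lift two of them to the Riemann surface of $\mathbb C(w_1,S_1,\tilde S_1)$. At each lift, $w_1,S_1,\tilde S_1$ are finite and algebraic over $\Bbbk(\tilde z)$, and $w_1\neq0$. By (14), at these points

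$$w=0,\qquad \tilde S=0,\qquad S=S_1-(z/\tilde z)\tilde S_1 .$$

Since $z$ is transcendental over $\Bbbk(\tilde z)$, the two values of $S$ differ. Choose one of the two points at which $S\ne\beta$.

If $\tilde\beta\neq0$, then $S'$ and $\tilde S'$ are both nonzero at this point, while $w=0$. By (13) for $\theta'$, the function $w_1'$ has a pole there, and $\tilde S_1'/w_1'\to1/z=y_{01}$. Hence $-y_{01}$ is a root of $\chi_{\theta'_1}(X,0)$. By Lemma 2(d) it is a rational function of the other admittances, which contradicts genericity. So $\tilde\beta=0$, and by symmetry $\beta=0$.

Now (13) shows that $w_1,S_1,\tilde S_1$ are the same for $\theta$ and $\theta'$. Since $w_1=w+O(1)$, we obtain $W_{\theta_1}=W_{\theta_1'}$ and $\tilde W_{\theta_1}=\tilde W_{\theta_1'}$. By induction, the injections at the nodes $2,\dots,n$ differ by leaf reflections. Since $\beta=\tilde\beta=0$, the injections at node $1$ differ exactly as those reflections prescribe. ∎

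*End of the proof of Theorem 1* Fix a spanning tree $T$ of $G$. Take generic data $(y_T,\xi_T)$ for $T$, and extend $y_T$ by zero to the other edges. By Lemma 3(b) for $T$, we can choose $2n$ of the functions $W_r$ so that the resulting map $F$ has a nonsingular Jacobian in $\xi$ at $(y_T,y_T,L^{-1}\xi_T)$.

Let $\Omega$ be the set of all $(p,\eta)\in\mathbb C^m\times\mathbb C^{2n}$ such that $Y_{\rm red}(p)$ is invertible and this Jacobian is nonsingular at $(p,p,L^{-1}\eta)$. It is the complement of a proper algebraic set defined over $\mathbb Q$. Hence it is connected, and it contains both $(y_T,\xi_T)$ and $(y,\xi)$.

By (12) and the implicit function theorem, near each $(p,p,\eta)$ with $(p,\eta)\in\Omega$ there is a unique holomorphic map $\Xi$ satisfying

$$F\big(p,\tilde p,\Xi(p,\tilde p,\eta)\big)=F(p,\tilde p,\eta),\qquad \Xi(p,p,\eta)=L^{-1}\eta . \tag{15}$$

These germs are analytic continuations of one another. By (F2) they are algebraic over $\mathbb Q(p,\tilde p,\eta)$.

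Since $\xi_q\to L^{-1}\xi$, equation (10) and local uniqueness give $\Xi(y,\tilde y_q,\xi)=\xi_q$ for large $q$. So the functions

$$W_r(p,\tilde p,\Xi)-W_r(p,\tilde p,\eta),\qquad \tilde W_r(p,\tilde p,\Xi)-\tilde W_r(p,\tilde p,\eta)$$

all vanish at a generic point. A nonzero function that is algebraic over $\mathbb Q(p,\tilde p,\eta)$ cannot do so, because the constant coefficient of its minimal polynomial would vanish there. These functions therefore vanish identically. By continuation, they also vanish near $(y_T,y_T,\xi_T)$.

Let $\tilde y_T\to y_T$ through vectors supported on $T$ for which $(y_T,\tilde y_T,\xi_T)$ is generic for $T$. By (15) and (F2), $\xi_T$ is algebraic over $\mathbb Q(y_T,\tilde y_T,\Xi)$, so $(y_T,\tilde y_T,\Xi)$ is also generic for $T$. Along a subsequence, Lemma 4 gives

$$\Xi(y_T,\tilde y_T,\xi_T)=R_A(y_T,\tilde y_T)\,\xi_T$$

for a fixed set $A$ of leaves of $T$. In the limit, $L^{-1}\xi_T=R_A(y_T,y_T)\xi_T$. Both matrices are rational, so $L^{-1}=R_A(y_T,y_T)$.

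The set $A$ can be read from $L$: it consists of those $k$ for which the $k$th entry of $L^{-1}(s,\tilde s)$ is $\tilde s_k$. Hence $A$ does not depend on $T$, and its nodes are leaves of every spanning tree. Any two edges at a node lie in a common spanning tree, so the nodes of $A$ are leaves of $G$.

It follows that $R_A(p,\tilde p)\eta$ solves (15) near $(y,y,\xi)$, and so equals $\Xi$ there. Thus $\xi_q=R_A(y,\tilde y_q)\xi$ for large $q$. Applying $\tau_q^{-1}$ gives $\xi'=R_A(y,y^*)\xi$.

Finally, the first identity in (7) says that

$$\sum_{k\in A,\ k\text{ adjacent to }0}\Big(\frac{z_{0k}}{z_{0k}^*}s_k^*-s_k\Big)=0 .$$

By genericity this sum is empty, and item 3 follows. ∎

### 5.6 Proof of Theorem 2

Put $\theta'=(y',y'^*,\xi')$, which need not be generic. Let $\mathcal D$ be the set of pairs $(a,\lambda)$ such that $a=(Y'u)_0$ for some solution of (2) with parameters $(y',y'^*,\lambda\xi')$. It is a projection of an algebraic set, so it is constructible. The minors of $M'$ have integer coefficients, so Lemma 1 applies with $K=\{y',y'^*\}$. Hence

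$$\operatorname{dist}(a,\Lambda(y'))\le C|\lambda|\qquad\text{on }\mathcal D. \tag{16}$$

By (F1), for every point of $\mathcal D$ the number $a$ is algebraic over $\mathbb Q(\theta',\lambda)$.

(a) The set $\mathcal D$ contains infinitely many points of the irreducible curve $\Gamma$, and hence all but finitely many. Letting $\lambda\to0$ in (16) shows that every root of $\chi_\theta(X,0)$ lies in $\Lambda(y')$. By Lemma 2(d), $\mathbb Q(y)\subseteq\mathbb Q(y')$. Comparing transcendence degrees gives $m\le m'$.

(b) Let $(a_j,\lambda_j)$ be the point of $\Gamma\cap\mathcal D$ given by the $j$th terminal pair. Let $\Bbbk_j$ be the algebraic closure of the field generated by $\lambda_l,a_l,a_l^*$ for $l\le j$. It is closed under conjugation. Its elements are algebraic over $\mathbb Q(\theta,\lambda_1,\dots,\lambda_j)$, and also over $\mathbb Q(\theta',\lambda_1,\dots,\lambda_j)$. Let $d_j$ be the transcendence degree of $\Bbbk_j(\theta)$ over $\Bbbk_j$, so that $d=d_0\ge d_1\ge\cdots$.

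We claim that $d_{j+1}=d_j$ implies $d_j=0$. The field $\Bbbk_{j+1}(\theta)$ has transcendence degree $d_j+1$ over $\Bbbk_j$. So if $d_{j+1}=d_j$, then $\Bbbk_{j+1}$ has transcendence degree one over $\Bbbk_j$. Some nonzero $f\in\Bbbk_j[a,\lambda]$ then vanishes at $(a_{j+1},\lambda_{j+1})$.

The resultant in $a$ of $f$ and (6) vanishes at $\lambda_{j+1}$, which is transcendental over $\Bbbk_j(\theta)$. It is therefore zero, and (6) divides $f$. Hence the series $W_\theta-\lambda\sum_ks_k^*$ is a root of $f$. Automorphisms fixing $\Bbbk_j$ permute the finitely many power series roots of $f$. By (F1), every $W_r(\theta)$ lies in $\Bbbk_j$.

By Lemma 2(c), these automorphisms also fix $\chi_\theta$, so its coefficients lie in $\Bbbk_j$. By Lemma 2(d), so do the entries of $y$, and hence those of $y^*$. By Lemma 3(b), some $2n$ of the $W_r$ have a Jacobian in $\xi$ that is not identically singular, so it is nonsingular at $\theta$. Then (F2) puts the entries of $\xi$ in $\Bbbk_j$. This proves the claim.

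It follows that $d_d=0$, so $\Bbbk_d$ has transcendence degree $2d$ over $\mathbb Q$. Its elements are algebraic over $\mathbb Q(\theta',\lambda_1,\dots,\lambda_d)$, and this field has $2(n'+m')+d\le2d$ generators. Hence $\theta'$ is generic, and its entries lie in $\Bbbk_d$.

The irreducible curves $\Gamma$ and $\Gamma'$ are now both defined over $\Bbbk_d$. They share a point whose coordinate $\lambda_{d+1}$ is transcendental over this field, so $\Gamma=\Gamma'$. The proof of Theorem 1 used item 1 only through this equality, and item 3 follows. ∎

## 6 Limits of the results

### 6.1 Accuracy

Away from voltage collapse, different injections can produce exponentially close transfer functions. The phenomenon is familiar from other inverse problems [9].

**Proposition 1** *Fix $G$, $y$, $s^0\in\mathbb C^n$ and $\delta>0$. Put $R=\|s^0\|+\delta$ and $\nu_0^2=4R\|Z\|$. There are injections $s,s'$ at distance $\delta$ from $s^0$, with $\|s-s'\|=2\delta$, whose principal solutions deliver powers satisfying*

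$$|\sigma(\nu)-\sigma'(\nu)|\le4nR\,(\nu_0/\nu)^{2(n-1)}\qquad\text{for all }\nu>\nu_0 .$$

*Proof* Let $\|s\|\le R$ and $|\lambda|<\nu_0^{-2}$. The map

$$(u,\tilde u)\mapsto\big(\mathbf e+\lambda Z(s^*/\tilde u),\ \mathbf e+\lambda Z^*(s/u)\big)$$

is a contraction of the polydisc $\|x-\mathbf e\|\le1/2$ into itself. So the principal solution is holomorphic in $\lambda$ on this disc. The currents sum to zero, so $\sigma=\sum_ks_k/u_k$, and this function is bounded by $2nR$.

Its first $n-1$ Taylor coefficients give a continuous map from the sphere $\|s-s^0\|=\delta$, of dimension $2n-1$, to $\mathbb R^{2n-2}$. By the Borsuk–Ulam theorem, they agree at two antipodal points. The Schwarz lemma, applied to the difference of the two functions, gives the bound. ∎

### 6.2 PV-constrained nodes

Theorem 1 does not extend to the PV leaves allowed in [1]. Attach three such leaves to the reference node, with admittances $y_k$ and prescribed voltage magnitudes $\hat v_k$. There is a continuum of positive triples $(t_1,t_2,t_3)$ with $\sum_k(t_k-1)y_k=0$.

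Replace $y_k$ by $t_ky_k$ and $v_k$ by $v_k/t_k$. The current at the reference node is unchanged, and the injection at leaf $k$ changes by the constant $y_k^*\hat v_k^2(1/t_k-1)$. After the set-points and reactive limits are adjusted accordingly, we obtain a continuum of networks with different impedances and the same terminal pairs.
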